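# A Short Proof of the Regret Bound for the Label Efficient Multi-Armed Bandit Problem in Adversarial Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the label efficient multi-armed bandit problem a forecaster repeatedly follows one of $N$ experts. It sees only its own loss, and only in the rounds in which it makes a query. Ottucsák and György proved that an exponentially weighted forecaster which queries with probability $\epsilon$ has regret $O(\sqrt{nN\ln(N/\delta)/\epsilon})$ after $n$ rounds, with probability at least $1-\delta$. Their proof combines a cumulative inequality for the estimated gains, a confidence bound for these estimates, and Bernstein's inequality for martingales. We replace all three by a single estimate concerning one round of the game, followed by Markov's inequality. The proof covers the same algorithm over the whole range of parameters, and it gives a slightly smaller bound.

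## 1 Introduction

A forecaster in a sequential decision problem picks one of $N$ experts in every round and pays that expert's loss. When the losses are set by an adversary, success is measured by the *regret*, the amount by which the forecaster's total loss exceeds that of the best expert. The subject goes back to Blackwell [1] and Hannan [2]. Exponential weighting was developed by Vovk [3] and by Littlestone and Warmuth [4]; see the book of Cesa-Bianchi and Lugosi [5].

Often only some of the losses can be observed. In the *multi-armed bandit problem*, analyzed by Auer *et al.* [6], the forecaster sees the loss of the chosen expert alone. In *label efficient prediction*, analyzed by Cesa-Bianchi *et al.* [7], it sees all the losses, but in few rounds. Ottucsák and György [8] imposed both restrictions at once, and their main theorem is the subject of this paper. György *et al.* [9] treated the corresponding shortest path problem, and Audibert and Bubeck [10] studied minimax rates using a more general family of forecasters.

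*Example 1.* The motivation in [8] is routing. The experts are routes and the losses are delays. A probe packet measures only the route it travels, and since it carries no data, probes must be rare.

The usual way to bound the regret with high probability has two stages. One first bounds a regret computed from estimated gains, and then shows that the cumulative estimates are reliable. For ordinary bandits, short proofs of this kind are given by György *et al.* [9, Section 4], by Bubeck and Cesa-Bianchi [11, Chapter 3] and, for a different estimate, by Neu [12]. With rare queries the forecaster's own total gain must also be estimated, which is why [8] needs Bernstein's inequality in addition.

We bound an exponential moment of the true regret directly. The exponential of the regret against an expert is divided by a power of that expert's normalized weight, and we show that the quotient grows slowly in expectation. Cumulative estimates are never compared with cumulative gains.

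Two ideas are borrowed. The use of the bias of an estimate to cancel its variance is due to Auer *et al.* [6]. Conditional moment generating functions are used to design exponentially weighted forecasters by Lattimore and Szepesvári [13, Appendix A] and by Foster *et al.* [14]. The latter work is the closest to our argument, since its objective contains the expected one-round growth factor of the reciprocal normalized weight. Those forecasters find their estimates by solving an optimization problem in each round. Here the forecaster is prescribed. We include its realized loss in the same process as the weight, and we choose the exponent separately from the learning rate, so that one calculation covers all admissible parameters.

## 2 The model

In round $t$ the adversary fixes losses $\ell_{1,t},\ldots,\ell_{N,t}\in[0,1]$, which may depend on everything that happened in earlier rounds. The forecaster draws an expert $I_t$ and a query indicator $S_t\in\{0,1\}$. It suffers $\ell_{I_t,t}$, and observes this value only when $S_t=1$. We write $g_{i,t}=1-\ell_{i,t}$ for the gains, and

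$$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t},\qquad L_{i,n}=\sum_{t=1}^n\ell_{i,t},\qquad R_n=\widehat L_n-\min_{i=1,\ldots,N}L_{i,n}.$$

The symbol $\mathbb E_t$ denotes expectation given the first $t-1$ rounds and the losses of round $t$. Since $R_n=0$ when $N=1$, we assume $N\ge2$.

### 2.1 The forecaster

The following is Algorithm 4 of [8].

> **Algorithm 1.** *Parameters:* $\eta>0$, $\beta,\gamma\in(0,1)$, $\epsilon\in(0,1]$. Start from $w_{j,0}=1$ for every $j$, and write $W_t=\sum_{j=1}^N w_{j,t}$. In round $t=1,2,\ldots$
>
> (1) Draw $I_t$ from the distribution
> $$p_{j,t}=(1-\gamma)\frac{w_{j,t-1}}{W_{t-1}}+\frac\gamma N .$$
>
> (2) Independently, draw $S_t\in\{0,1\}$ with $\mathbb P\{S_t=1\}=\epsilon$.
>
> (3) For every $j$, set
> $$g'_{j,t}=\frac{S_t\,(\mathbb I_{\{I_t=j\}}\,g_{j,t}+\beta)}{\epsilon\,p_{j,t}},\qquad w_{j,t}=w_{j,t-1}\,e^{\eta g'_{j,t}}.$$

### 2.2 The known bound

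**Theorem 1.** *(Ottucsák and György [8, Theorem 4]) Let $0<\delta<1$, $0<\epsilon\le1$ and $n\ge\frac{4N}{\epsilon}\ln(2N/\delta)$. If*

$$\sqrt{\frac{\ln(2N/\delta)}{nN\epsilon}}\le\beta\le\frac1{2N},\qquad \beta N\le\gamma\le\frac12,\qquad 0<\eta\le\frac{\gamma\epsilon}{2N},$$

*then with probability at least $1-\delta$ Algorithm 1 satisfies*

$$R_n\le n\left(\gamma+\frac{\eta(1+\beta)N}{\epsilon}\right)+5\beta nN+\frac{\ln N}{\eta}+3\sqrt{\frac{n\ln(2/\delta)}{2\epsilon}}+\frac{\ln(2/\delta)}{\epsilon}.$$

*For $\beta=\sqrt{\ln(2N/\delta)/(nN\epsilon)}$, $\gamma=\beta N$ and $\eta=\gamma\epsilon/(2N)$, with the same probability,*

$$R_n\le9\sqrt{\frac{nN\ln(2N/\delta)}{\epsilon}}+3\sqrt{\frac{n\ln(2/\delta)}{2\epsilon}}+\frac{\ln(2/\delta)}{\epsilon}.$$

## 3 A Short Proof of the Regret Bound

We prove a somewhat stronger statement, in which the parameters are tied neither to $n$ nor to $\delta$.

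**Theorem 2.** *Let $0<\epsilon\le1$, $0<\beta N\le\gamma\le\frac12$ and $0<\eta\le\frac{\gamma\epsilon}{2N}$. For every $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$ Algorithm 1 satisfies*

$$R_n\le n\left(\gamma+\frac{\eta N}{\epsilon}+3\beta N\right)+\frac{\ln N}{\eta}+\frac{2\ln(N/\delta)}{\beta\epsilon}.$$

Put

$$c=\frac{\beta\epsilon}2,\qquad\theta=(1-\gamma)c,\qquad K=\gamma+\frac{\eta N}\epsilon+3\beta N,$$

and for each expert $i$ define

$$Z_{i,t}=e^{c(\widehat L_t-L_{i,t})}\left(\frac{W_t}{w_{i,t}}\right)^{\theta/\eta}.$$

When expert $i$ does better than the forecaster, the first factor grows, while the second tends to shrink because the expert gains weight. The next lemma shows that little growth remains.

**Lemma 1.** *Under the conditions of Theorem 2, $\mathbb E_t Z_{i,t}\le e^{cK}Z_{i,t-1}$ for every $i$ and every $t\ge1$.*

*Proof.* We drop the index $t$ from $g_{j,t}$, $g'_{j,t}$, $p_{j,t}$ and $I_t$, and write

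$$q_j=\frac{w_{j,t-1}}{W_{t-1}},\qquad\lambda=\max\{\eta,c\},\qquad v=\frac{1+3\beta}\epsilon .$$

The conditions give $\beta\le1/4$, $p_j\ge\gamma/N\ge\beta$ and $\lambda\le\gamma\epsilon/(2N)$. Hence, by the definition of $g'_j$,

$$0\le\lambda g'_j\le1,\qquad \mathbb E_t\,g'_j=g_j+\frac\beta{p_j},\qquad \mathbb E_t\,g_j'^2=\frac{g_j^2+2\beta g_j+\beta^2/p_j}{\epsilon p_j}\le\frac v{p_j}.\tag{1}$$

The update rule gives

$$\frac{Z_{i,t}}{Z_{i,t-1}}=e^{cg_i}\,V\,\Big(\sum_jq_je^{\eta g'_j}\Big)^{\theta/\eta},\qquad\text{where }V=e^{-\theta g'_i-cg_I}\le1.\tag{2}$$

To bound the last factor, apply in turn the power mean inequality, the inequality $y^a\le1+a(y-1)$ with $a=\theta/\lambda\le1$, and $e^x\le1+x+x^2$ on $[0,1]$ together with $\theta q_j\le cp_j$:

$$\Big(\sum_jq_je^{\eta g'_j}\Big)^{\theta/\eta}\le\Big(\sum_jq_je^{\lambda g'_j}\Big)^{\theta/\lambda}\le1+\frac\theta\lambda\sum_jq_j\big(e^{\lambda g'_j}-1\big)\le1+U,\tag{3}$$

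where $U=c\sum_jp_j(g'_j+\lambda g_j'^2)\ge0$. By (1),

$$\mathbb E_tU\le c\,\mathbb E_tg_I+c(\beta N+\lambda vN).\tag{4}$$

For $V$ we use $e^{-x-y}\le1-x-y+x^2+y^2$, valid for $x,y\ge0$. Again by (1),

$$\mathbb E_tV\le1-\theta g_i-c\,\mathbb E_tg_I+c^2-\frac{\theta}{p_i}(\beta-\theta v).\tag{5}$$

The last term can be dropped, because $\theta v\le\beta(1+3\beta)/2\le\beta$.

Now $V(1+U)\le V+U$, and the terms $c\,\mathbb E_tg_I$ cancel when (4) and (5) are added. Thus (2) and (3) yield

$$\frac{\mathbb E_tZ_{i,t}}{Z_{i,t-1}}\le e^{cg_i}\big(1-\theta g_i+c(\beta N+\lambda vN+c)\big)\le e^{c(\gamma+\beta N+\lambda vN+c)},$$

where the second step uses $1+x\le e^x$ and $(c-\theta)g_i\le c\gamma$. The exponent is at most $cK$, since $\lambda\le\eta+c$ and $\lambda N/\epsilon\le1/4$ give

$$\lambda vN+c=\frac{\lambda N}{\epsilon}+3\beta\frac{\lambda N}{\epsilon}+c\le\frac{\eta N}\epsilon+\frac{\beta N}2+\frac{3\beta}4+\frac\beta2\le\frac{\eta N}\epsilon+2\beta N.\qquad\square$$

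*Proof of Theorem 2.* We have $W_n\ge w_{i,n}$ and $Z_{i,0}=N^{\theta/\eta}\le N^{c/\eta}$. Applying Lemma 1 in each round, we get

$$\mathbb E\,e^{cR_n}\le\sum_{i=1}^N\mathbb E Z_{i,n}\le N\exp\left\{c\left(nK+\frac{\ln N}\eta\right)\right\}.$$

By Markov's inequality, $R_n$ exceeds $nK+\frac{\ln N}{\eta}+\frac{\ln(N/\delta)}{c}$ with probability at most $\delta$. $\square$

*Proof of Theorem 1.* The lower bound on $\beta$ is equivalent to $2\ln(2N/\delta)/(\beta\epsilon)\le2\beta nN$. So Theorem 2 gives, with probability at least $1-\delta$,

$$R_n\le n\left(\gamma+\frac{\eta N}\epsilon\right)+5\beta nN+\frac{\ln N}\eta,\tag{6}$$

which implies the first claim.

The parameters of the second claim are admissible by the assumption on $n$. For them $\eta=\beta\epsilon/2$, so $(\ln N)/\eta\le2\beta nN$. The right side of (6) is therefore at most

$$\left(1+\tfrac12+5+2\right)\beta nN=8.5\sqrt{\frac{nN\ln(2N/\delta)}\epsilon}.\qquad\square$$

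## 4 Conclusion

Theorem 1 follows from a one-round estimate which uses only the range, the mean and the second moment of the estimated gains, as listed in (1). The queries enter only through these three facts, so they need no argument of their own. Inequality (6) also shows that the last two terms of the original bound, which came from Bernstein's inequality, and the factor $1+\beta$ can be deleted. Table 1 compares the structure of the proofs.

| Proof | Setting | Separate cumulative inequality for the estimates | Deviation bounds |
|---|---|---|---|
| [9, Section 4], [11] | $\epsilon=1$ | yes | one, for the estimated gains |
| [12] | $\epsilon=1$, another algorithm | yes | two applications of a concentration lemma |
| [8] | $0<\epsilon\le1$ | yes | a concentration lemma and Bernstein's inequality |
| Section 3 | $0<\epsilon\le1$ | no | one, for the regret itself |

**Table 1.** Ingredients of the proofs of high-probability regret bounds.

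## 5 Appendix

For completeness, we justify the elementary inequalities used in (3) and (5).

1. For a probability vector $(q_j)$ and $0<\eta\le\lambda$, we have $(\sum_jq_je^{\eta x_j})^{1/\eta}\le(\sum_jq_je^{\lambda x_j})^{1/\lambda}$. This is Jensen's inequality for the convex function $y^{\lambda/\eta}$.
2. For $y>0$ and $0\le a\le1$, we have $y^a\le1+a(y-1)$, since the concave function $y^a$ lies below its tangent at $1$.
3. For $0\le x\le1$, the exponential series gives $e^x\le1+x+(e-2)x^2\le1+x+x^2$.
4. For $x,y\ge0$, Taylor's formula gives $e^{-x-y}\le1-x-y+\frac12(x+y)^2\le1-x-y+x^2+y^2$.
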